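# The minimax entropy risk for multinomial probabilities under algebraic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of multinomial probabilities under entropy loss when they are known to lie in a set $\Theta$. The minimax risk is bounded in terms of the Hilbert series of $\Theta$. If $\Theta$ is contained in an algebraic set of dimension $r$ and degree $D$, the risk for $n$ observations is at most $(\frac54\log D+11r+12)/(n+1)$. This holds for every sample size and every number of cells, without convexity, regularity or lower bounds on the probabilities. For each Hilbert function and all sufficiently large $n$, the Hilbert series bound is optimal up to an absolute factor, in the worst case over the constraints whose Hilbert function is not larger. For a compact subset of a smooth $r$-dimensional manifold, the risk is asymptotically at most $(11r+13)/n$. The normalized quadratic loss behaves differently: its minimax risk can be proportional to the number of cells under a three-dimensional linear constraint.

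AMS subject classification: 62C20, 62R01, 13D40

Keywords and phrases: multinomial distribution, entropy loss, constrained parameter space, algebraic statistical model, Hilbert series, Shtarkov sum

## 1 Introduction

Let $X=(X_0,\dots,X_d)$ be a vector of counts with the multinomial law

$$P_\theta(X=k)=n!\prod_{i=0}^d\frac{\theta_i^{k_i}}{k_i!},\qquad k_0+\dots+k_d=n, \tag{1.1}$$

where $\theta$ belongs to the $d$-dimensional probability simplex $\Delta$. We want to estimate $\theta$ under entropy loss when it is known to lie in a subset $\Theta$. Many constraints for categorical data are equations rather than bounds. Hierarchical log-linear models, latent class models, binomial mixtures and hidden Markov models lie in algebraic sets whose dimension is usually far below $d$ [see Drton, Sturmfels and Sullivant (2009)]. Such sets may be nonconvex and singular, and they reach the boundary of $\Delta$, where the loss is unbounded. The question is how much they lower the minimax risk.

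Without constraints this risk is $\frac d{2n}(1+o(1))$; see Braess and Sauer (2004). Following work of Marchand and MacGibbon (2000) on a bounded binomial proportion, Braess and Dette (2004) showed that the formula persists whenever $\Theta$ has an interior point. A first order gain is therefore possible only for sets with empty interior, which their theorem does not cover. Finer expansions away from the boundary were given by Komaki (2012) and, for known sums of probabilities, by Sheena (2019).

General methods do not settle the remaining case. The method of Barron (1987) and Yang and Barron (1999) passes through the cumulative redundancy and loses a factor $\log n$ in parametric problems. Vapnik–Chervonenkis arguments apply to polynomial families, but they yield bounds in total variation [Devroye and Lugosi (2001)] or, with a factor $\log n$, in squared Hellinger distance [Baraud and Birgé (2018)]. The theory of Le Cam (1973) and Birgé (1983) needs local Hellinger covering numbers, whereas the classical covering bounds for algebraic sets are Euclidean and involve $d$ [Yomdin and Comte (2004)]. The closest result known to us is due to Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026). They obtained entropy risk of order $M/n$, together with optimal deviation bounds, for the convex hull of $M$ arbitrary distributions. Their covering arguments rely on convexity.

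In this paper we bound the risk under an arbitrary constraint by counting linearly independent polynomials on $\Theta$. For a subset of an algebraic set of dimension $r$ and degree $D$, the minimax risk is at most

$$\frac{\frac54\log D+11r+12}{n+1}. \tag{1.2}$$

In particular, every model given by polynomials of degree at most $\nu$ in $r\ge1$ parameters has risk $O(r\log(\nu+1)/n)$, with an absolute constant. The rate $M/n$ just quoted corresponds to $\nu=1$. We also prove a converse for every Hilbert function, identify the best coefficient of $\log D$, and find the exact order of the risk for mixtures of a moderate number of binomial distributions.

We do not determine the best coefficient of $r$. The general converse concerns the worst constraint of a given algebraic complexity, and an individual constraint can be easier. Our estimator is explicit, but we make no claim of computational efficiency.

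Section 2 fixes the notation. The upper bounds are derived in Section 3. Section 4 contains the lower bounds and a comparison with the quadratic loss functions. Two lemmas and the proof of an asymptotic refinement are placed in the appendices.

## 2 Notation and starting point

For probability vectors $p,q$ on a finite set put

$$K(p,q):=\sum_i p_i\log\frac{p_i}{q_i},\qquad H^2(p,q):=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2 .$$

The Hellinger distance $H$ is a metric, and $H^2\le K$. The minimax entropy risk of a nonempty set $\Theta\subset\Delta$ is

$$R_n(\Theta):=\inf_\delta\sup_{\theta\in\Theta}E_\theta K(\theta,\delta(X)), \tag{2.1}$$

where $\delta$ takes values in $\Delta$. We regard $X$ as the counts of independent observations $Y_1,\dots,Y_n\in\{0,\dots,d\}$ and allow rules that use their order. This does not change (2.1), since conditioning on $X$ cannot increase the risk for a convex loss. For $a\in\mathbb C^{d+1}$ and $y\in\{0,\dots,d\}^m$ we write $a^{\otimes m}(y)=a_{y_1}\cdots a_{y_m}$.

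The *Hilbert function* $h(j)=h_\Theta(j)$ is the dimension of the space of functions on $\Theta$ given by polynomials of degree at most $j$. Since $\sum_i\theta_i=1$, homogeneous polynomials of degree $j$ give the same space. Hence

$$h(j)=\dim\operatorname{span}\{\theta^{\otimes j}:\theta\in\Theta\}\le\binom{j+d}{d}. \tag{2.2}$$

A vector-valued polynomial of degree at most $j$ maps $\Theta$ into a linear space of dimension at most $h(j)$. The *Hilbert series* is

$$F(x):=\sum_{j\ge0}h(j)x^j,\qquad 0<x<1 .$$

We set

$$x_\gamma:=e^{-\gamma^2/36},\qquad \Lambda(\Theta):=\log F(x_{1/10}). \tag{2.3}$$

The inequalities $1/\tau\le(1-e^{-\tau})^{-1}\le1+1/\tau$ for $\tau>0$ will be used without comment. The first one gives $\Lambda(\Theta)\ge\log3600$.

Two standard facts are needed. The first goes back to Barron (1987). If $Q$ is a distribution on $\{0,\dots,d\}^m$, average its one-step predictions to obtain a rule based on $m-1$ observations. Convexity and the chain rule give

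$$\delta_Q:=\frac1m\sum_{l=0}^{m-1}Q(\,\cdot\mid Y_1,\dots,Y_l),\qquad E_\theta K(\theta,\delta_Q)\le\frac1mK(\theta^{\otimes m},Q). \tag{2.4}$$

For the second, let $\theta$ have a prior with finite support in $\Theta$. Let $\mathcal G$ be a $\sigma$-field with respect to which the sample is measurable, and put $\bar\theta=E[\theta\mid\mathcal G]$. Since $EK(\theta,\delta)=EK(\theta,\bar\theta)+EK(\bar\theta,\delta)$, we have

$$R_n(\Theta)\ge EK(\theta,\bar\theta). \tag{2.5}$$

## 3 Upper bounds for the constrained minimax risk

The main result also covers constraints that are only approximately correct.

**Theorem 3.1** *Let $\Theta\subset\Delta$ be nonempty, $0<\gamma\le1/2$ and $n\ge0$. There is an estimator $\delta$ such that, for all $\theta\in\Delta$,*

$$E_\theta K(\theta,\delta)\le\frac{1+\gamma^2}{1-\gamma^2}\,\inf_{\sigma\in\Theta}K(\theta,\sigma)+\frac{\log(4F(x_\gamma))}{(1-\gamma)^2(n+1)}. \tag{3.1}$$

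*In particular,*

$$R_n(\Theta)\le\frac32\cdot\frac{\Lambda(\Theta)}{n+1}. \tag{3.2}$$

The estimator is built from the normalized maximum likelihood distribution of Shtarkov (1987), in a penalized form [see Grünwald (2007)]. For $q\in\Delta$ and $y\in\{0,\dots,d\}^m$ let

$$W_{m,q}(y):=\sup_{\sigma\in\Theta}e^{-\gamma^2mH^2(\sigma,q)/2}\,\sigma^{\otimes m}(y),\qquad Z_m(q):=\sum_yW_{m,q}(y).$$

The center $q$ will be a preliminary estimate. Localizing before applying (2.4) is also part of the approach of Compton et al. (2026). The new step is the following bound, which does not depend on $m$. It holds because the likelihood, although of degree $m$, is essentially a polynomial of degree $k$ on a Hellinger ball with squared radius of order $k/m$.

**Proposition 3.2** *For all $m\ge1$, $q\in\Delta$ and $0<\gamma\le1/2$ we have $Z_m(q)\le4F(x_\gamma)$.*

**Proof.** For a map $u$ from a set $B$ to vectors indexed by $y$, write

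$$\langle u\rangle_B:=\sum_y\sup_{\sigma\in B}|u(\sigma)(y)|,$$

with value $0$ if $B$ is empty. For integers $k\ge0$ let

$$B_k:=\{\sigma\in\Theta:18mH^2(\sigma,q)\le k\}.$$

Expand in a complex variable $w$:

$$(q+w(\sigma-q))^{\otimes m}=\sum_{j\ge0}w^ju_j(\sigma). \tag{3.3}$$

Each $u_j$ is a real vector-valued polynomial of degree at most $j$, and $u_j=0$ for $j>m$.

Let $\sigma\in B_k$ and $|w|=2$. By Lemma A.2, the $\ell_1$-norm of the left side of (3.3) is at most

$$(1+12H^2(\sigma,q))^m\le e^{2k/3}\le2^k.$$

Cauchy's formula therefore gives $\|u_j(\sigma)\|_1\le2^{k-j}$. Put $v_k:=u_0+\dots+u_k$. Taking $w=1$ shows that $\sigma^{\otimes m}=v_k(\sigma)+\sum_{j>k}u_j(\sigma)$, so $\|v_k(\sigma)\|_1\le2$. The ranges of $v_k$ and $u_j$ on $\Theta$ lie in spaces of dimension at most $h(k)$ and $h(j)$. Lemma A.1 yields

$$\langle v_k\rangle_{B_k}\le2h(k),\qquad\langle u_j\rangle_{B_k}\le2^{k-j}h(j). \tag{3.4}$$

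Now write $x=x_\gamma$. Each $\sigma\in\Theta$ belongs to $B_k$ with $k=\lceil18mH^2(\sigma,q)\rceil$. Its weight in $W_{m,q}$ is $x^{18mH^2(\sigma,q)}\le x^{k-1}$. Consequently,

$$Z_m(q)\le\sum_{k\ge0}x^{k-1}\Big(\langle v_k\rangle_{B_k}+\sum_{j>k}\langle u_j\rangle_{B_k}\Big). \tag{3.5}$$

Inserting (3.4) and changing the order of summation, we obtain

$$Z_m(q)\le\frac1x\sum_{j\ge0}h(j)x^j\Big(2+\sum_{k<j}(2x)^{k-j}\Big)\le\frac1x\Big(2+\frac1{2x-1}\Big)F(x).$$

The last factor in front of $F(x)$ is below $4$ because $x>0.9$. □

**Proof of Theorem 3.1.** We define recursively a rule $\delta^{[N]}$ based on $N-1$ observations. Let $\delta^{[1]}$ be proportional to the vector $(\sup_{\sigma\in\Theta}\sigma_i)_i$. For $N\ge2$ put

$$N':=\lceil\gamma N\rceil\le N-1,\qquad m:=N-N'+1>(1-\gamma)N .$$

Compute $q=\delta^{[N']}$ from the first $N'-1$ observations and set $Q=W_{m,q}/Z_m(q)$. Let $\delta^{[N]}$ be the rule $\delta_Q$ applied to the remaining $m-1$ observations.

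Fix $\theta\in\Delta$ and $\sigma\in\Theta$ with $\kappa:=K(\theta,\sigma)<\infty$. The definition of $Q$ gives

$$\frac1mK(\theta^{\otimes m},Q)\le\kappa+\frac{\gamma^2}2H^2(\sigma,q)+\frac{\log Z_m(q)}m .$$

Moreover,

$$H^2(\sigma,q)\le2H^2(\theta,\sigma)+2H^2(\theta,q)\le2\kappa+2K(\theta,q).$$

Apply (2.4) conditionally on the first $N'-1$ observations. The risks $\rho_N:=E_\theta K(\theta,\delta^{[N]})$ then satisfy

$$\rho_N\le(1+\gamma^2)\kappa+\gamma^2\rho_{N'}+\frac1m\sup_{q\in\Delta}\log Z_m(q). \tag{3.6}$$

With $L:=\log(4F(x_\gamma))$, we claim that

$$\rho_N\le\frac{1+\gamma^2}{1-\gamma^2}\,\kappa+\frac L{(1-\gamma)^2N}.$$

For $N=1$, Lemma A.1 gives $\rho_1\le\kappa+\log h(1)\le\kappa+L$. For $N\ge2$, insert the claim for $N'$ and Proposition 3.2 into (3.6). The coefficient of $\kappa$ is reproduced. The remaining terms are at most

$$\frac{\gamma^2L}{(1-\gamma)^2\gamma N}+\frac L{(1-\gamma)N}=\frac L{(1-\gamma)^2N}.$$

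This proves (3.1) with $N=n+1$. The bound (3.2) follows by taking $\gamma=1/10$ and using $\Lambda(\Theta)\ge\log3600$. □

The *degree* of a complex algebraic set is understood as the sum of the degrees of its irreducible components.

**Corollary 3.3** *Assume one of the following.*

*(a) $\Theta$ is contained in a complex algebraic set of dimension at most $r$ and degree at most $D$.*

*(b) $\Theta$ consists of vectors $f(t)/\sum_if_i(t)$, where $t$ ranges over a subset of $\mathbb R^r$ and $f_0,\dots,f_d$ are polynomials of degree at most $\nu$, with $\nu\ge1$. In this case put $D:=\nu^r$.*

*Then, for all $n\ge0$ and $0<\gamma\le1/2$,*

$$(n+1)R_n(\Theta)\le\frac{\log(4D)+(r+1)\log(1+36/\gamma^2)}{(1-\gamma)^2}. \tag{3.7}$$

*In particular, $R_n(\Theta)$ is bounded by (1.2).*

**Proof.** We show that $h(j)\le D\binom{j+r}r$ in both cases. By Chardin (1989), an irreducible projective variety of dimension $r'$ and degree $D'$ has Hilbert function at most $D'\binom{j+r'}{r'}$ for every $j$. For (a), apply this to the projective closures of the components and add the results.

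In case (b), $\theta^{\otimes j}$ is a multiple of $f(t)^{\otimes j}$, which has degree at most $\nu j$ in $t$. By (2.2),

$$h(j)\le\binom{\nu j+r}r\le\nu^r\binom{j+r}r .$$

Thus $F(x)\le D(1-x)^{-r-1}$, and Theorem 3.1 gives (3.7). The choice $\gamma=1/10$ gives (1.2). □

Counting parameters and degrees in part (b) yields the following bounds. The constants are absolute, and the parameters may take any admissible values.

| Model for one observation | Number of cells | Bound on $(n+1)R_n$ |
|---|---|---|
| Mixture of $M$ known distributions | arbitrary | $O(M)$ |
| Mixture of $k$ binomial distributions with $d$ trials | $d+1$ | $O(k\log(d+1))$ |
| Latent class model with $k$ classes and $T$ items of $\ell$ categories | $\ell^T$ | $O(kT\ell\log(T+1))$ |
| Hidden Markov path of length $T$ with $k$ states and $\ell$ symbols | $\ell^T$ | $O(k(k+\ell)\log(T+1))$ |
| Given discrete Bayesian network with $r\ge1$ parameters and $T$ nodes, some hidden | arbitrary | $O(r\log(T+1))$ |

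If $\Theta$ is fixed and $n\to\infty$, the degree can be replaced by a local quantity, and $\Theta$ need not be algebraic. We say that $\Theta$ has *locally at most $g$ sheets of dimension $r$* if the following holds at each $\theta^*\in\Theta$. There are a linear map $\pi:\mathbb R^{d+1}\to\mathbb R^r$ and bounded functions $e_1,\dots,e_g$ on $\Theta$ such that every polynomial $f$ has a representation

$$f(\theta)=\sum_{l=1}^gf_l(\pi(\theta))\,e_l(\theta),\qquad f_l\in C^\infty(\mathbb R^r), \tag{3.8}$$

on some neighborhood of $\theta^*$ in $\Theta$.

For example, suppose that near $\theta^*$ the set $\Theta$ is covered by $g$ embedded $r$-dimensional $C^\infty$ manifolds through $\theta^*$. Choose $\pi$ injective on each of their tangent spaces, and let $e_l$ be the indicator of the points assigned to the $l$-th manifold. Each manifold is locally a graph over $\pi$, so (3.8) holds.

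**Theorem 3.4** *If $\Theta\subset\Delta$ is compact and has locally at most $g$ sheets of dimension $r$, then*

$$\limsup_{n\to\infty}nR_n(\Theta)\le\tfrac54\log g+11r+13 .$$

*In particular, the bound $11r+13$ holds for every compact subset of an embedded $r$-dimensional $C^\infty$ manifold, however it meets the boundary of $\Delta$.*

The proof is given in Appendix B. If $\Theta$ contains a smooth $r$-dimensional piece, the local asymptotic minimax theorem gives $\liminf nR_n(\Theta)\ge r/2$ [see van der Vaart (1998), Chapter 8]. For smooth constraints, the dimension thus determines the asymptotic risk up to an absolute factor.

**Remark 3.5** The constraint need not be specified in advance. Let $\Theta_1,\Theta_2,\dots$ have Hilbert series $F_l$ and positive weights $w_l$ with sum $1$. In the construction, replace $\delta^{[1]}$ and $Q$ by their weighted averages over $l$. The same induction shows that one estimator satisfies (3.1) for every $\Theta_l$, with $F_l/w_l$ in place of $F$.

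**Remark 3.6** Proposition 3.2 also bounds the local Hellinger entropy. Suppose that $M\ge2$ points of $\Theta$ lie within distance $\eta$ of $q$ and have mutual distances at least $\eta/2$. Then $\eta^2\le8$. For $m=\lceil8\log(2M)/\eta^2\rceil$, any two of their $m$-fold products have affinity at most $(1-\eta^2/8)^m\le1/(2M)$. Bonferroni's inequality shows that the pointwise maximum of these products has mass at least $3M/4$. With $\gamma=1/10$ we obtain

$$\tfrac34M\,(2eM)^{-1/25}\le Z_m(q)\le4e^{\Lambda(\Theta)},$$

and hence $\log M\le\frac32\Lambda(\Theta)$. Under the assumptions of Corollary 3.3 this is $O(1+r+\log D)$, independently of $d$. For convex hulls, such a bound is Theorem 2 of Compton et al. (2026).

## 4 Lower bounds and other loss functions

A particular constraint can be easier than Corollary 3.3 suggests. The independence model for $T$ binary variables has degree $T!$, but its risk is $O(T/n)$. Nevertheless, no monotone bound in terms of the Hilbert function can improve (3.2) by more than an absolute factor for large $n$, whichever Hilbert function is given.

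**Theorem 4.1** *Let $\Theta$ contain at least two points, and let $n\ge0$. There is a finite constraint $\Theta'$, depending on $n$ and possibly lying in another simplex, such that $h_{\Theta'}\le h_\Theta$ and*

$$R_n(\Theta')\ge\frac1{107}\min\Big\{1,\frac{\Lambda(\Theta)}{n+1}\Big\}.$$

*Consequently, for $n+1\ge\Lambda(\Theta)$,*

$$\frac1{107}\cdot\frac{\Lambda(\Theta)}{n+1}\le\sup_{\Theta':\,h_{\Theta'}\le h_\Theta}R_n(\Theta')\le\frac32\cdot\frac{\Lambda(\Theta)}{n+1}. \tag{4.1}$$

**Proof.** (1) Let $\varepsilon=1/(n+1)$, $1\le b\le n+1$ and $M\ge1$. Take a cell $0$ and $b$ blocks of $M+1$ further cells. The elements of $\Theta_{b,M}$ put mass $\varepsilon$ on one cell of each block and the remaining mass on cell $0$.

Use the uniform prior. A block receives no observation with probability $(1-\varepsilon)^n\ge1/e$. In that case its selected cell is still uniformly distributed, and the block contributes $\varepsilon\log(M+1)$ to $K(\theta,\bar\theta)$. Otherwise it contributes zero. By (2.5),

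$$R_n(\Theta_{b,M})\ge\frac{b\log(M+1)}{e(n+1)}. \tag{4.2}$$

The coordinates on $\Theta_{b,M}$ are affine functions of $bM$ indicator variables, $M$ for each block. A product of two indicators from the same block is zero or is again one of them. Hence

$$h_{\Theta_{b,M}}(i)\le\binom{bM+\min(i,b)}{bM}. \tag{4.3}$$

(2) Write $h=h_\Theta$, $\Lambda=\Lambda(\Theta)$ and $z=\sqrt{x_{1/10}}$, so that $-\log(1-z)\le9$. Choose $j$ to maximize $h(j)z^j$. Then

$$\Lambda=\log\sum_ih(i)z^{2i}\le\log(h(j)z^j)+9 . \tag{4.4}$$

Since $h(1)\ge2$, we have $j\ge1$, and maximality gives $h(j)>h(j-1)$. If two consecutive values of $h$ agree, the corresponding space of functions is closed under multiplication by the coordinates, and $h$ remains constant from there on. Thus $h$ increases strictly up to $j$, and $h(j)\ge j+1$. There is therefore an integer $v\ge1$ with

$$\binom{v+j}j\le h(j)<\binom{v+1+j}j\le\binom{2v+j}j .$$

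Macaulay's growth theorem [Bruns and Herzog (1993), Theorem 4.2.10] implies that, for $i\ge1$,

$$h(i)<\binom{v+i}i\quad\Longrightarrow\quad h(i+1)<\binom{v+i+1}{i+1}.$$

Together with the monotonicity of $h$, this yields

$$h(i)\ge\binom{v+\min(i,j)}v\qquad\text{for all } i\ge0. \tag{4.5}$$

(3) Put $b=\min(j,v)$ and $M=\lfloor v/b\rfloor$. By (4.3) and (4.5), the Hilbert function of $\Theta_{b',M}$ is at most $h$ for each $b'\le\min(b,n+1)$.

If $j\le v$, then

$$\log h(j)\le j\log(3ev/j)\le5b\log(M+1).$$

If $j>v$, then $b=v$ and $M=1$. The inequality $\binom{2v+j}jz^j(1-z)^{2v}\le1$ gives

$$\log(h(j)z^j)\le18v\le26b\log(M+1).$$

In both cases (4.4) implies $\Lambda\le39b\log(M+1)$.

Take $\Theta'=\Theta_{b',M}$ with $b'=\min(b,n+1)$. If $b'=b$, the assertion follows from (4.2) and $39e<107$. Otherwise (4.2) gives $R_n(\Theta')\ge(\log2)/e>1/107$. The upper bound in (4.1) is (3.2). □

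The next result concerns fixed constraints. It shows that the term $r\log\nu$ in Corollary 3.3 is necessary. It also shows that the coefficient of $\log D$ in (3.7), which tends to $1$ as $\gamma\to0$, cannot be replaced by a number below $1$.

**Theorem 4.2** *(a) For all $r\ge2$ and $\nu\ge2$ there is a constraint as in Corollary 3.3(b) with*

$$R_n(\Theta)\ge\frac{(r-1)\log\nu}{e(n+1)}\qquad\text{for all } n\ge r-2.$$

*(b) For every $\eta>0$ there are arbitrarily large $D$ and a union $\Theta$ of $D$ line segments such that $nR_n(\Theta)\ge(1-\eta)\log D$ for all sufficiently large $n$.*

**Proof.** (a) Put $b=r-1$, and let $L_1,\dots,L_\nu$ be the Lagrange polynomials for the nodes $1,\dots,\nu$. Give mass $\varepsilon L_a(t_l)$ to cell $a$ of block $l$, and mass $1-b\varepsilon$ to cell $0$. The parameters are $\varepsilon\in[0,1/b]$ and $t_1,\dots,t_b\in\{1,\dots,\nu\}$. This model has degree $\nu$ in its parameters and contains $\Theta_{b,\nu-1}$ whenever $n+1\ge b$. Now apply (4.2).

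(b) We use a Reed–Solomon code. Let $k\ge2$ and let $p>k$ be prime. The cells are $0$ and the points of $\mathbb F_p^2$. For each of the $D=p^k$ polynomials $f$ over $\mathbb F_p$ of degree less than $k$, take the segment joining the point mass at cell $0$ to the uniform distribution on the graph of $f$.

For $n\ge k$, choose $f$ uniformly and give its graph total mass $\varepsilon=(1-k^{-1/3})k/n$. By Chebyshev's inequality, fewer than $k$ observations fall outside cell $0$ with probability at least $1-k^{-1/3}$. On this event, $f(t)$ is conditionally uniform at every unobserved abscissa $t$. Hence $K(\theta,\bar\theta)\ge\varepsilon(1-k/p)\log p$, and (2.5) yields

$$nR_n(\Theta)\ge(1-k^{-1/3})^2(1-k/p)\log D .$$

It remains to take $k$ and $p/k$ large. □

The logarithm of the degree also appears in a classical model. For binomial mixtures the risk is not proportional to the number of parameters alone, even as $n\to\infty$.

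**Theorem 4.3** *Let $\Theta\subset\Delta$ consist of all mixtures of $k$ binomial distributions with $d$ trials and success probabilities in $[0,1]$. There are absolute constants $c,C,d_0>0$ such that, for $d\ge d_0$, $2\le k\le d^{1/3}$ and $n\ge k$,*

$$c\,\frac{k\log d}n\le R_n(\Theta)\le C\,\frac{k\log d}n .$$

**Proof.** The upper bound is Corollary 3.3(b) with $r=2k-1$ and $\nu=d+1$.

For the lower bound put $M=\lfloor\sqrt d/(2k)\rfloor$ and $t_s=2s/\sqrt d$ for $1\le s\le(k-1)M$. The sets

$$J_s:=\{i:|i-dt_s|<\sqrt d\}$$

are disjoint and do not contain $0$. By Chebyshev's inequality, the binomial distribution with success probability $t_s$ gives mass at least $3/4$ to $J_s$.

Divide the indices into $k-1$ groups of size $M$. Independently for each group $l$, draw an index $s_l$ uniformly from it. Give weight $\varepsilon=1/(n+1)$ to each success probability $t_{s_l}$, and the remaining weight to the success probability $0$.

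Let $\mathcal G$ be generated by the observations and their component labels. Let $U$ be the set of groups that produced no observation, so that $E|U|\ge(k-1)/e$. Given $\mathcal G$, the indices $s_l$ with $l\in U$ are still uniform. For $A=\bigcup_{l\in U}J_{s_l}$ it follows that

$$\theta(A)\ge\tfrac34\varepsilon|U|,\qquad E[\bar\theta(A)\mid\mathcal G]\le\frac{1-\bar\theta_0}M\le\frac{(k-1)\varepsilon}M .$$

Summing the inequality $a\log(a/b)\ge a\log c+a-cb$, with $c=M$ on $A$ and $c=1$ elsewhere, gives

$$K(\theta,\bar\theta)\ge\theta(A)\log M-(M-1)\bar\theta(A).$$

By (2.5),

$$R_n(\Theta)\ge\frac{k-1}{n+1}\Big(\frac3{4e}\log M-1\Big).$$

Since $M\ge\lfloor d^{1/6}/2\rfloor$, the proof is complete. □

We finally turn to the normalized quadratic loss

$$L_{sq}(\delta,\theta)=\sum_i\frac{(\delta_i-\theta_i)^2}{\theta_i},$$

whose maximal risk is taken over parameters with positive coordinates. Its unconstrained minimax risk is $d/n$ [Olkin and Sobel (1979)]. For constraints with interior points, Braess and Dette (2004) found that it behaves like the entropy loss. This analogy fails for constraints of lower dimension.

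**Theorem 4.4** *For every $d\ge3$ there is a three-dimensional affine section $\Theta$ of $\Delta$ such that, for all $n\ge d$,*

$$\inf_\delta\sup_{\theta\in\Theta}E_\theta L_{sq}(\delta,\theta)\ge\frac d{e(n+1)},\qquad\text{whereas}\qquad R_n(\Theta)\le\frac{45}{n+1}.$$

**Proof.** Put $\varphi_i=2\pi i/d$. Let $\Theta$ consist of the points of $\Delta$ of the form

$$\theta_0=1-t_0,\qquad\theta_i=\frac{t_0+t_1\cos\varphi_i+t_2\sin\varphi_i}d,\quad1\le i\le d.$$

The entropy bound is (1.2) with $r=3$ and $D=1$.

For each $i\ge1$, the parameter $t=\frac12(1,-\cos\varphi_i,-\sin\varphi_i)$ gives a point whose only zero coordinate is $\theta_i$. Every count vector $k$ with $k_i=0$ has positive probability there. Approaching this point from the relative interior of $\Theta$, we see that a rule with finite maximal risk must satisfy $\delta_i(k)=0$ whenever $k_i=0$.

At $\theta_1=\dots=\theta_d=1/(n+1)$, such a rule has risk at least

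$$\sum_{i=1}^d\theta_i(1-\theta_i)^n\ge\frac d{e(n+1)}. \qquad\square$$

**Remark 4.5** The ordinary quadratic loss does inherit the bounds of Section 3. Suppose that all coordinates are at most $\beta$ on $\Theta$. For $a,c\in[0,\beta]$ we have $(a-c)^2\le2\beta\,(a\log(a/c)-a+c)$. Truncating an estimate at $\beta$ and projecting it onto $\Delta$ therefore shows that the minimax quadratic risk is at most $2\beta R_n(\Theta)$.

## A Appendix: Two auxiliary lemmas

The first lemma is a standard consequence of the existence of Auerbach bases. Its use with spaces of polynomials is related to the linear algebra bound for zero patterns of Rónyai, Babai and Ganapathy (2001).

**Lemma A.1** *Let $G$ be a subset of an $h$-dimensional subspace of $\mathbb R^S$, where $S$ is finite. If $\|u\|_1\le a$ for all $u\in G$, then*

$$\sum_{y\in S}\sup_{u\in G}|u(y)|\le ha .$$

**Proof.** Choose $b_1,\dots,b_h$ in the $\ell_1$ unit ball of the subspace so that their determinant, with respect to a fixed basis, has maximal absolute value. By Cramer's rule, every $u\in G$ has the form $\sum_lc_lb_l$ with $|c_l|\le a$. Hence $|u(y)|\le a\sum_l|b_l(y)|$, and summation over $y$ proves the assertion. □

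**Lemma A.2** *If $\sigma,q\in\Delta$ and $w\in\mathbb C$ with $|w|=2$, then*

$$\sum_i|q_i+w(\sigma_i-q_i)|\le1+12H^2(\sigma,q).$$

**Proof.** The numbers $z_i=q_i+w(\sigma_i-q_i)$ sum to $1$. It therefore suffices to prove

$$|z_i|-\operatorname{Re}z_i\le12(\sqrt{\sigma_i}-\sqrt{q_i})^2 .$$

If $q_i=0$, the left side is at most $4\sigma_i$. Otherwise put $v=\sqrt{\sigma_i/q_i}$, $\zeta=w(v^2-1)$ and $a=|\zeta|=2|v^2-1|$. After division by $q_i$, the left side becomes

$$|1+\zeta|-1-\operatorname{Re}\zeta=\tfrac12\big(a^2-(|1+\zeta|-1)^2\big). \tag{A.1}$$

If $v^2\le2$, this is at most $a^2/2=2(v+1)^2(v-1)^2\le12(v-1)^2$.

If $v^2>2$, then $|1+\zeta|-1\ge a-2>0$. Thus (A.1) is at most

$$2a-2=4v^2-6=12(v-1)^2-2(2v-3)^2\le12(v-1)^2. \qquad\square$$

## B Appendix: Proof of Theorem 3.4

We use the estimator of Theorem 3.1 with $\gamma=1/10$ and write $x=x_\gamma$. Put

$$h^*(j):=g\binom{2j+r}r,\qquad F^*:=\sum_jh^*(j)x^j\le g(1-\sqrt x)^{-r-1}\le g\cdot7201^{\,r+1}.$$

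The idea is that $h$ can be replaced by $h^*$ in (3.4) as $m\to\infty$.

(1) Fix $k$. Let $u$ be either $v_k$, with $J=k$, or $u_j$ for a fixed $j>k$, with $J=j$. All $O$-terms in this step are uniform in $q$, but may depend on $\Theta$, $k$ and $J$.

The coefficient $u_l(\sigma)$ in (3.3) is a sum of $\binom ml$ tensor products. Each has $l$ factors $\sigma-q$ and $m-l$ factors $q$. Expanding in monomials gives

$$u(\sigma)=\sum_{|\alpha|\le J}\sigma^\alpha c_\alpha,\qquad\sum_\alpha\|c_\alpha\|_1\le\sum_{l\le J}\binom ml(d+2)^l=O(m^J). \tag{B.1}$$

By compactness, $\Theta$ has a finite open cover such that, on each member, (3.8) holds for all monomials of degree at most $J$. Since $\|\sigma-q\|_2\le2H(\sigma,q)$, the Euclidean diameter of $B_k$ is $O(m^{-1/2})$. For large $m$, uniformly in $q$, the set $B_k$ therefore lies in one member of the cover. We may assume that it is nonempty.

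Replace the functions $f_l$ in (3.8) by their Taylor polynomials of degree $2J$ at a point of $\pi(B_k)$. On $B_k$, each monomial $\sigma^\alpha$ is then approximated with error $O(m^{-J-1/2})$ by a linear combination of the $h^*(J)$ functions

$$\pi(\sigma)^\beta e_l(\sigma),\qquad|\beta|\le2J,\quad1\le l\le g .$$

Substitution in (B.1) produces a map $\tilde u$ whose range lies in a space of dimension at most $h^*(J)$, and

$$\langle u-\tilde u\rangle_{B_k}=O(m^{-1/2}).$$

Applying Lemma A.1 to $\tilde u$ gives

$$\langle u\rangle_{B_k}\le h^*(J)\sup_{\sigma\in B_k}\|u(\sigma)\|_1+O(m^{-1/2}).$$

Thus each inequality in (3.4) holds with $h^*$ in place of $h$, up to an error that tends to zero uniformly in $q$.

(2) By (3.4) and (2.2), the terms of (3.5) have a summable majorant that does not depend on $m$ or $q$. We may therefore take the upper limit term by term. The summation in the proof of Proposition 3.2 yields

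$$\limsup_{m\to\infty}\ \sup_qZ_m(q)\le4F^*. \tag{B.2}$$

(3) Let $\bar\rho_N$ be the maximal risk of $\delta^{[N]}$ on $\Theta$, and let $s=\limsup N\bar\rho_N$. Theorem 3.1 shows that $s$ is finite. Use (3.6) with $\sigma=\theta$, and recall that $\gamma N\le N'$ and $m>(1-\gamma)N$. Together with (B.2), this gives

$$s\le\gamma s+\frac{\log(4F^*)}{1-\gamma}.$$

Consequently,

$$s\le\frac{\log(4g)+(r+1)\log7201}{0.81}\le\tfrac54\log g+11r+13 . \qquad\square$$
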